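# Almost Every Viable State Is Capturable in a Total-Momentum Model of Biped Walking on Level Ground

Claude

*Autonomous unpublished manuscript*

## Abstract

A biped may be called stable because it can avoid falling (viability), because it can stop stepping without falling (capturability), or because it can be guided to a desired motion cycle. Controllers are designed for the last two properties in the hope of obtaining the first, but the relation among them has been established only for simple pendulum models. This paper establishes it for a nonlinear total-momentum model with variable height, angular momentum, free step timing, double support and flight. The ground is level, ground forces are bounded, each swing takes a minimum time, and the trunk has some range of motion. The horizontal limits are bounded and uniformly star-shaped about the standing posture, as the usual convex limits are. We prove that if the walker can take $N$ steps from a state, then it can come to a standstill within $N$ steps once the horizontal part of that state is reduced by a fraction $C\rho^N$, where $\rho<1$. Hence almost every viable state is capturable, and the capture basins fill the viability kernel exponentially fast. Almost every state from which walking can continue can also be guided exactly onto every motion cycle that has a horizontal margin. An example shows that the exponential order is best possible. The theorems hold exactly under small nonlinear changes of the model. They therefore cover planar five-link robots with ideal velocity-controlled joints and sufficiently light legs, and spatial walkers with zero yaw momentum and a sufficiently narrow stance.

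## Keywords

Stability of walkers, viability kernel, capturability, total momentum, motion cycles

# Chapter One: Introduction

This chapter recalls the notions of stability used for walkers, reviews what is known about their relation, and states the problem.

## 1-1 The Concept of Stability

The widest notion of stability for a walker is membership in the viability kernel, the set of states from which a fall can be avoided forever [2]. The kernel is hard to describe, so controllers aim at a definite target.

Ghobadi [1] takes a motion cycle as the target. He derives a Simplified Walking Model (SWM) and a Complete Walking Model (CWM) in the space of total momentum, designs stabilizers on the first, and tests them on the second. His aim is stability in a maximal sense.

Any choice of target risks a loss. There could be a large set of states in which the walker survives indefinitely but can neither stop nor change its gait. No controller of this kind would then be close to maximal.

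## 1-2 Review of Related Work

Reference [3] proposes $N$-step capturability as a computable substitute for viability. It finds the capture basins of the linear inverted pendulum, also with a finite foot and a reaction mass, and these basins converge geometrically. References [4] and [5] build controllers on the explicit viability kernel of that pendulum. The height is constant in all three.

Reference [6] is the closest to our question. It computes viable and controllable regions for two point-mass models, each with one state variable per step. It finds that a walker able to avoid falling is usually able to reach its target, usually in two steps, and suggests that real bipeds may behave likewise.

References [7] and [8] study capturability with variable height. Reference [9] bounds the capture basins of centroidal models by sums-of-squares optimization. We know of no theorem comparing viability with capturability when height, angular momentum and step timing are all free.

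For constrained time-invariant linear systems, the convergence of controllable sets to the maximal invariant set is classical [10], and quantitative rates are known [11, 12]. Our use of scaling to create slack comes from that theory. We borrow two other ideas. Horizontal dynamics become linear once the vertical motion is prescribed, as used in [7]. Angular momentum about a ground point and its derivatives are convenient balance coordinates [13].

## 1-3 Problem Definition

We ask how much of the viability kernel is lost by requiring the walker to stop, or to join a given cycle, within a given number of steps. On level ground, with bounded forces, a minimum swing time, a movable trunk and star-shaped horizontal limits, we show that the loss for stopping is exponentially small. The same holds for joining a cycle with margin, among states from which walking can continue.

The linear theory does not give this directly. A surviving motion may have any height profile and any timing, its control authority vanishes in flight, and its vertical limits may be active throughout. With rigid massive legs, a scaled motion does not even satisfy the equations. We therefore prove a steering estimate that is uniform over all vertical motions, and show that the error caused by scaling is proportional to the slack that scaling creates.

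## 1-4 Outline

Chapter Two defines the model. Chapter Three states and proves the theorems. Chapter Four applies them to physical models and proves sharpness. Chapter Five concludes.

# Chapter Two: Dynamic Model of Walking

We first write the equations of motion, then the limits, and finally the sets to be compared.

## 2-1 Equations of Motion in Momentum Space

Horizontal quantities lie in $\mathbb R^d$, with $d=1$ for a planar walker and $d=2$ for a spatial one. Forces and momenta are divided by the total mass. The feet are indexed by $j=1,2$.

Table 2-1. Variables of the model

| Symbol | Meaning |
|---|---|
| $x$, $v=\dot x$ | horizontal position and velocity of the center of mass (CoM) |
| $y$ | height of the CoM |
| $z_j$, $s_j=z_j-x$ | horizontal position of foot $j$, and its offset from the CoM |
| $Y_j$ | vertical distance of foot $j$ below the CoM |
| $n_j$, $n_ja_j$ | normal and tangential ground forces |
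| $\Delta_j$ | shift of the center of pressure within foot $j$ |
| $h$, $\phi$ | angular momentum about the CoM, and trunk angle |

With $n=n_1+n_2$, the vertical equation is

$$\ddot y=n-g. \tag{2-1}$$

The horizontal equations are

$$
\begin{aligned}
\dot v&=\sum_j n_ja_j,\qquad \dot s_j=\dot z_j-v,\qquad \dot z_j=0\ \text{ in stance},\\
\dot h&=\sum_j n_j\,(y\,a_j+s_j+\Delta_j)+e_1,\\
\dot\phi&=\frac1J\Big(h-\sum_{i,j}\kappa_{ij}\,(Y_i\dot s_j-s_i\dot Y_j)\Big)+e_2 .
\end{aligned}
\tag{2-2}
$$

Here $J>0$ and the $\kappa_{ij}$ are arbitrary constants. For $d=1$, $\kappa=0$ and $e=(e_1,e_2)=0$, these are the CWM equations of [1] with both feet made explicit. The terms $\kappa$ and $e$ describe leg mass and stance width in Chapter Four.

The horizontal state, the horizontal input and their combination are

$$\xi=(s_1,s_2,v,h,\phi)\in\mathbb R^{5d},\qquad u=(\dot z_j,a_j,\Delta_j)_{j=1,2},\qquad w=(\xi,u).$$

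Inputs are measurable, and relations involving them hold for almost every time. We fix units, write $|\cdot|$ for the maximum norm, and write $\|\cdot\|$ for its essential supremum in time.

## 2-2 Limits of Motion

A **schedule** consists of functions $y,Y_j,n_j$ satisfying (2-1), together with a division of time into swing and stance for each foot. Swings are open intervals, and a foot can land only after swinging for at least $T_0>0$. Each landing is a **step**. In swing $n_j=0$, and in stance $Y_j=y$. The $Y_j$ are Lipschitz, and

$$
n_j\ge0,\quad n\le\bar n,\quad Y_-\le Y_j\le\min(y,Y_+),\quad y\le\bar y,\quad |\dot y|,|\dot Y_j|\le U. \tag{2-3}
$$

The constants satisfy $\bar n>g$, $U>0$ and $0<Y_-\le Y_+\le\bar y$. Double support, flight and arbitrarily long stances are allowed. A swinging foot may skim the ground.

Let $\sigma(t)$ list the current values of $y,\dot y,Y_j,\dot Y_j,n_j$ and the contact modes. A **motion** is a schedule with a solution of (2-2). It is **admissible** if $w(t)\in\mathcal K(\sigma(t))$, where $\mathcal K$ is a given family of sets with Borel graph.

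**Assumption 1.** There are $0<r'\le r\le R$ such that the set

$$B=\{w:\ |w|\le r,\ |s_1-s_2|\le r',\ \Delta_1=\Delta_2=0\}$$

satisfies, for every $\sigma$ allowed by (2-3) and every $\theta\in[0,1]$,

$$B\subset\mathcal K(\sigma)\subset\{|w|\le R\},\qquad \theta\,\mathcal K(\sigma)+(1-\theta)B\subset\mathcal K(\sigma). \tag{2-4}$$

Uniformly bounded convex sets containing $B$ satisfy (2-4). The following limits may therefore be imposed together:

- the friction cone, and a finite or point foot;
- a maximum step length;
- a maximum CoM-to-foot distance greater than $Y_+$;
- bounds on body speed and swing speed;
- positive bounds on $|h|$ and $|\phi|$.

**Assumption 2.** The remainder $e=e(\sigma,w)$ is Borel, is bounded by $\eta$, and is $\eta$-Lipschitz in $w$. It vanishes at $w=0$ when the schedule is **standing**, meaning that both feet are in stance, $y$ is constant and $n_1=n_2=g/2$.

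## 2-3 Stability Sets and Motion Cycles

The vertical state consists of $y,\dot y,Y_1,Y_2$, the contact modes, and the elapsed time of each current swing. A **state** $X$ is a vertical state together with $\xi$. We write $\theta X$ for the state with the same vertical part and horizontal part $\theta\xi$. A **standstill** is a state with both feet in stance, $\dot y=0$ and $\xi=0$.

Table 2-2. Stability sets

| Set | States from which some admissible motion |
|---|---|
| $\mathcal V$ (viability kernel) | exists for all $t\ge0$ |
| $\mathcal C_N$ (capture basin) | exists for all $t\ge0$ and has at most $N$ steps |
| $\mathcal S_N$ | reaches a standstill in at most $N$ steps |
| $\mathcal W_N$ | completes $N$ steps, whatever happens afterwards |

A standstill can be held forever, so $\mathcal S_N\subset\mathcal C_N\subset\mathcal V$. The states from which walking can continue form the set $\mathcal W=\bigcap_N\mathcal W_N$.

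A **motion cycle** is an admissible motion whose schedule and $w$ have a common period containing at least one step. It may be simple or compound, forward or backward, walking or running. It has **margin** if $w(t)\in\lambda\mathcal K(\sigma(t))$ for some fixed $\lambda\in(0,1)$. No margin is required in (2-3). A motion **joins** a cycle if it eventually coincides with it, up to a time shift and a horizontal translation.

# Chapter Three: Stability Control

We state the results, prove three lemmas, and then assemble the proofs. All constants depend only on the parameters of Chapter Two.

## 3-1 Main Theorems

There is a number $\eta_0>0$, given by (3-4) and independent of $r'$, for which the following statements hold. In particular they hold whenever $e=0$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold with $\eta\le\eta_0$. There are $C>0$ and $\rho\in(0,1)$ such that, for all $N\ge1$ and $0\le\theta\le1-C\rho^N$,

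$$\theta\,\mathcal W_N\subset\mathcal S_N,\qquad \theta\,\mathcal V\subset\mathcal C_N. \tag{3-1}$$

**Theorem 2.** Under the same assumptions there is a constant $C'$ with the following property. From every standstill, the walker can admissibly join every cycle satisfying $w\in\lambda\mathcal K$, $\lambda<1$, in at most $C'\big(1+\log\frac1{1-\lambda}\big)$ steps.

**Corollary 3.** Under the same assumptions, fix any vertical state and regard the stability sets as subsets of $\mathbb R^{5d}$.

(a) For every $N\ge1$,

$$\operatorname{vol}(\mathcal V\setminus\mathcal C_N)\le5dC\rho^N\operatorname{vol}\mathcal V,\qquad \operatorname{vol}(\mathcal W_N\setminus\mathcal S_N)\le5dC\rho^N\operatorname{vol}\mathcal W_N .$$

In particular, almost every viable state is capturable in finitely many steps.

(b) If the closed ball of radius $\delta$ about $\xi$ lies in $\mathcal V$, then $\xi\in\mathcal C_N$ whenever $C\rho^N\le\delta/(2R)$. The same holds with $\mathcal W$ and $\mathcal S_N$ in place of $\mathcal V$ and $\mathcal C_N$.

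(c) From almost every point of $\mathcal W$, and from every interior point, the walker can join every cycle with margin. From a state outside $\mathcal W$ it can join no cycle.

## 3-2 Steering on an Arbitrary Schedule

Fix a schedule. A **linear motion** is a solution of (2-2) with $e$ replaced by zero, with no horizontal limits imposed. Linear motions form a vector space. Call a time interval **active** if one of the feet swings for a total time of at least $T_0/2$ in it.

**Lemma 4.** There are $T\ge T_0$ and $\Lambda\ge1$, depending only on $g,\bar n,\bar y,U,T_0,J,\kappa$, with the following property. Let $I$ be an interval of length $T$ in any schedule, and let $\zeta\in\mathbb R^{5d}$. Suppose that $I$ is active or that $\zeta$ has $s_1=s_2$. Then there is a linear motion $P\zeta$ on $I$ from $0$ to $\zeta$, depending linearly on $\zeta$, with

$$\Delta_j\equiv0,\qquad \|P\zeta\|\le\Lambda|\zeta|.$$

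If $\zeta$ has $s_1=s_2$, then $s_1\equiv s_2$ along $P\zeta$.

*Proof.* The coordinates decouple, so take $d=1$. Put $a_1=a_2=a$ and $\Delta_j=0$, and start with $x=z_1=z_2=0$. Define $\ell=yv-x\dot y-h$, which is the angular momentum about the origin up to sign. Equations (2-1) and (2-2) give

$$\dot\ell=gx-\sum_jn_jz_j,\qquad \dot x=v,\qquad \dot v=n\,a. \tag{3-2}$$

*Steering $(\ell,x,v)$.* Let $T_1=4U/g$. On any interval $[t_1-T_1,t_1]$ we have $\int n\ge gT_1-2U=2U$. Put

$$\pi(t)=\big(\tfrac g2(t_1-t)^2,\ t_1-t,\ 1\big)^{\mathsf T},\qquad G=\int_{t_1-T_1}^{t_1} n\,\pi\pi^{\mathsf T}dt .$$

The matrix $G$ is positive definite, because a nonzero quadratic polynomial has at most two zeros. The functions with $0\le n\le\bar n$ and $\int n\ge2U$ form a weak-* compact set on which $G$ is continuous. Hence $G^{-1}$ is bounded uniformly over all schedules.

The input $a=\pi^{\mathsf T}G^{-1}\alpha$ changes the final value of $(\ell,x,v)$ by $\alpha$. Any final value can thus be reached in time $T_1$, with uniform linear bounds.

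*Steering $\phi$.* Keep both feet at the origin. During the first $T_1$ of $I$, steer $(\ell,x,v)$ from $0$ to $(-1,0,0)$. Then put $a=0$, so that $s_j=v=0$ and $h=1$. During the last $T_1$ of $I$, steer back to $0$.

The middle part adds $T-2T_1$ to $J\phi$. The two end parts change $J\phi$ by at most a constant $c_1$, independent of $T$ and of the schedule. Choose $T=2T_1+c_1+J+T_0$. The final $\phi$ is then at least $1$. Dividing by it gives a uniformly bounded linear motion $p$ from $0$ to $(0,0,0,0,1)$, with $s_1\equiv s_2$.

*Reaching $\zeta$.* If $\zeta$ has $s_1=s_2$, keep both feet at the origin. Otherwise choose a foot that swings for at least $T_0/2$. Move it at constant velocity during its swings so as to produce the required $s_1-s_2$, and keep the other foot fixed.

The target $\zeta$ now determines the final values of $x$, $v$ and $\ell$. Reach them by using $a$ during the last $T_1$ of $I$. Finally add a multiple of $p$ to obtain the required $\phi$. Each operation is linear in $\zeta$ and uniformly bounded. ∎

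## 3-3 Changing the Scale of a Motion

An interval of length $T$ will be called a **window**. Define

$$\beta=\frac{r'}{3\Lambda R}, \tag{3-3}$$

$$\eta_0=\min\Big\{1,\ \frac{r\,\exp(-(1+1/J)T)}{3\Lambda T(R+r+1)}\Big\}. \tag{3-4}$$

**Lemma 5.** Suppose Assumptions 1 and 2 hold with $\eta\le\eta_0$. Let $w$ be a motion on a window $[t_0,t_1]$ with $w\in\lambda\mathcal K$, where $0<\lambda\le1$. Let $\theta,\theta'\in[0,1]$ satisfy

$$|\theta'-\theta|\le\beta(1-\lambda\theta),$$

with $\theta'=\theta$ if the window is not active. Then there is an admissible motion on the same schedule from $\theta\xi(t_0)$ to $\theta'\xi(t_1)$.

Also, on every window of every schedule there is an admissible motion from $\xi=0$ to $\xi=0$.

*Proof.* Put $m=1-\lambda\theta\ge1-\theta$ and $c_0=mr/(3\Lambda)$. For $c\in\mathbb R^{2d}$, let $\iota c$ be the vector whose $(h,\phi)$ entries are $c$ and whose other entries vanish. For $|c|\le c_0$ define

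$$\hat w=\theta w+P\big((\theta'-\theta)\xi(t_1)\big)+P(\iota c).$$

We have $\|w\|\le R$, and $|\xi(t_1)|\le R$ by continuity. The last two terms therefore have norms at most $mr'/3$ and $mr/3$. In particular $\|\hat w-w\|\le m(R+r)$.

The function $\hat w$ satisfies (2-2) with $\theta e(w)$ in place of the remainder. To correct this, put $\tilde w=\hat w+\iota\psi$, where $\psi=(\psi_1,\psi_2)$ solves

$$\dot\psi_1=e_1(\tilde w)-\theta e_1(w),\qquad \dot\psi_2=\frac{\psi_1}J+e_2(\tilde w)-\theta e_2(w),\qquad \psi(t_0)=0.$$

The right side is Lipschitz in $\psi$ and $c$, so the solution exists and depends continuously on $c$. Outside $e$, the variable $h$ enters the right side of (2-2) only through $h/J$, and $\phi$ does not enter. Hence $\tilde w$ solves (2-2) exactly.

The error to be corrected is proportional to the slack $m$:

$$|e(\tilde w)-\theta e(w)|\le|e(\tilde w)-e(w)|+(1-\theta)|e(w)|\le\eta\,m(R+r+1)+\eta|\psi| .$$

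Since $\eta\le1$, Gronwall's inequality and (3-4) give

$$\|\psi\|\le\eta\,m(R+r+1)\,T\exp\big((1+1/J)T\big)\le c_0 .$$

Thus $c\mapsto-\psi(t_1)$ maps the cube $|c|\le c_0$ continuously into itself. By Brouwer's theorem it has a fixed point. For that $c$, the motion $\tilde w$ starts at $\theta\xi(t_0)$ and ends at $\theta'\xi(t_1)$.

It remains to check the limits. The difference $\tilde w-\theta w$ has norm at most $mr$, and its $\Delta_j$ entries vanish. Its value of $s_1-s_2$ comes only from the first $P$ term and is at most $2mr'/3$. So the difference lies in $mB$, and (2-4) gives

$$\tilde w\in\lambda\theta\,\mathcal K+(1-\lambda\theta)B\subset\mathcal K .$$

For the last assertion take $w\equiv0$ and $\theta=\theta'=0$. The equations for $w$ were used only after multiplication by $\theta$, so the argument still applies. ∎

## 3-4 Stopping the Vertical Motion

Put $\tau=U/g$, $\tau'=U/(\bar n-g)$ and $T_2=7\tau+\tau'$.

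**Lemma 6.** Any schedule on $[0,T_2]$ can be followed up to some time $t_0\le7\tau$ and then continued, with no further lift-off and at most one further step, so that it is eventually standing.

*Proof.* Let $\Sigma$ be the closed set of times in $[0,7\tau]$ at which some foot is in stance. A flight lasts at most $2\tau$, since $|\dot y|\le U$. So $\Sigma$ meets every subinterval of length $3\tau$.

*Case 1: $\dot y(t_0)\le0$ for some $t_0\in\Sigma$.* Keep the stance feet down and apply $n=\bar n$ until $\dot y=0$. This takes at most $\tau'$. The new height is nonincreasing, and it is at least the old height because its acceleration is maximal. It therefore stays in $[Y_-,Y_+]$.

*Case 2: $\dot y>0$ on $\Sigma$.* Choose $t_0\in\Sigma\cap[0,3\tau]$ and $t_1\in\Sigma\cap[4\tau,7\tau]$. In each flight between them, $\dot y$ decreases to a positive value. So the old height increases on $[t_0,t_1]$ and is at most $y(t_1)\le Y_+$ there.

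From $t_0$, keep the stance feet down and apply $n=0$ until $\dot y=0$. This takes at most $\tau\le t_1-t_0$. The new height is nondecreasing and at most the old height, so it stays in $[Y_-,Y_+]$.

In both cases hold $n=g$ afterwards. If foot $j$ is swinging at $t_0$, give it

$$Y_j(t)=\min\{y(t),\ Y_j(t_0)+U(t-t_0)\}.$$

This satisfies (2-3) and eventually equals $y$. Land the foot once that has happened and its swing has lasted $T_0$. Then share the load equally. ∎

## 3-5 Proofs of the Theorems

A closed interval of length $t$ contains at most $\nu(t)=2(t/T_0+1)$ steps. Put $\nu=\nu(T)$, and divide time into windows starting at $0$. We need the following count:

$$\text{if $[0,kT]$ contains $M$ active windows, it contains at most $2\nu M+2$ steps.} \tag{3-5}$$

At most two steps occur before $T_0$. A step at $t\ge T_0$ is preceded by swing throughout $(t-T_0,t)$, and this interval meets at most two windows. So the step lies in an active window or in the window following one. This proves (3-5).

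**Proof of Theorem 1.** Define

$$N_0=\nu(T+T_2)+3,\qquad \rho=(1+\beta)^{-1/(2\nu)},\qquad C=(1+\beta)^{1+N_0/(2\nu)},$$

and let $M=\lfloor(N-N_0)/(2\nu)\rfloor$. The condition $0\le\theta\le1-C\rho^N$ implies

$$M\ge1,\qquad 1-\theta\ge(1+\beta)^{-M}. \tag{3-6}$$

Let $X\in\mathcal W_N$, and take an admissible motion from $X$ that completes $N$ steps on $[0,t_e]$. Since $N>\nu(T+T_2)$, we have $t_e>T+T_2$. Let $t'$ be the last multiple of $T$ not exceeding $t_e-T_2$.

The interval $[0,t']$ contains at least $N-\nu(T+T_2)\ge2\nu M+3$ steps. By (3-5) it contains at least $M$ active windows. Let $t_*\le t'$ be the end of the $M$-th.

Start from $\theta X$ and apply Lemma 5, with $\lambda=1$, to this motion in successive windows. Keep the scale fixed in inactive windows. In active windows update it by

$$1-\theta_{\rm new}=\min\{1,\ (1+\beta)(1-\theta_{\rm old})\}.$$

By (3-6), the scale is zero at $t_*$. So the new motion has $\xi(t_*)=0$, after at most $2\nu M+2$ steps.

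Apply Lemma 6 to the original schedule on $[t_*,t_*+T_2]$. The resulting schedule becomes standing after at most $\nu(T_2)+1$ more steps. On each of its windows use the motion from $0$ to $0$ supplied by Lemma 5. At the first window end after standing begins, the walker is at a standstill. It has taken at most $2\nu M+N_0\le N$ steps. Hence $\theta X\in\mathcal S_N$.

Now let $X\in\mathcal V$, and take an admissible motion from $X$ on $[0,\infty)$. If it has at least $N$ steps, then $\theta X\in\mathcal S_N\subset\mathcal C_N$ by the first part. Otherwise apply Lemma 5 with constant scale $\theta$ in every window. This gives an infinite admissible motion from $\theta X$ with the same steps, so again $\theta X\in\mathcal C_N$. ∎

**Proof of Theorem 2.** By (2-4) we may increase $\lambda$, so assume $\lambda\ge1/2$.

The conditions on schedules are invariant under time reversal. Apply Lemma 6 to the reversed schedule of the cycle, and reverse the result. We obtain a schedule that is initially standing and coincides with the cycle's schedule from some junction time on. It has no step before the junction.

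Since $0<g<\bar n$, any two standing heights can be connected by a slow monotone motion with both feet down. So this schedule can be started from the given standstill. Insert standing time until the junction falls at a window end. Up to the junction, use the motions from $0$ to $0$ of Lemma 5.

From the junction, apply Lemma 5 to the cycle, starting with scale zero. In active windows put

$$\theta_{\rm new}=\min\{1,\ \theta_{\rm old}+\beta(1-\lambda\theta_{\rm old})\}.$$

There are infinitely many active windows, by (3-5). Until the scale reaches $1$, each update multiplies $1-\lambda\theta$ by $1-\beta\lambda\le \exp(-\beta/2)$, while $1-\lambda\theta$ remains greater than $1-\lambda$. So the scale reaches $1$ within $1+\frac2\beta\log\frac1{1-\lambda}$ active windows.

The walker is then on the cycle. The count (3-5), applied from the junction, bounds the number of steps. ∎

**Proof of Corollary 3.** The sets lie in $\{|\xi|\le R\}$. The sets of Table 2-2 are projections of Borel sets of motions, so they and $\mathcal W$ are Lebesgue measurable. By the last assertion of Lemma 5, a walker at a standstill can take any number of steps. Hence $\mathcal S_N\subset\mathcal W$.

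(a) We may assume that $\theta=1-C\rho^N\ge0$. Then

$$\theta\mathcal V\subset\mathcal C_N\subset\mathcal V,\qquad \theta\mathcal W_N\subset\mathcal S_N\subset\mathcal W_N .$$

Scaling multiplies volume by $\theta^{5d}\ge1-5dC\rho^N$.

(b) Necessarily $\delta\le R$. For $\theta=R/(R+\delta)$, the point $\xi/\theta$ lies in the given ball, and $1-\theta\ge\delta/(2R)$. Apply Theorem 1 to that point.

(c) By (a) and (b), almost every point and every interior point of $\mathcal W$ lies in some $\mathcal S_N$. Apply Theorem 2. Conversely, a motion that joins a cycle takes infinitely many steps. ∎

# Chapter Four: Physical Models and Sharpness

We check the assumptions for walkers with massive legs and for spatial walkers. We then show that Theorem 1 has the right order.

## 4-1 Planar Walkers with Massive Legs

For any planar robot, (2-1) and the equations for $\dot v$ and $\dot h$, with $e_1=0$, are the exact Newton–Euler equations. The mass distribution affects only the relation between $h$ and $\dot\phi$. As in resolved momentum control [14], we treat the joints as ideal velocity sources. The only limits are (2-3) and a family $\mathcal K$ satisfying Assumption 1.

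**Lumped legs of any mass.** Place the hip at the mass center of the trunk, and place point masses at fixed fractions of each hip-to-foot segment. Relative to the CoM, every mass is then at a fixed linear combination of the vectors $(s_j,-Y_j)$. Therefore

$$h=J\dot\phi+\sum_{i,j}\kappa_{ij}(Y_i\dot s_j-s_i\dot Y_j)$$

with constant $\kappa_{ij}$. So $e=0$, and the results of Section 3-1 apply however heavy the legs are.

**Rigid legs.** Consider a five-link biped with a rigid trunk, two rigid thighs and two rigid shanks. Fix the bending direction of each knee, and multiply the masses and inertias of the leg links by $\varepsilon$.

**Proposition 7.** Suppose the limits confine the posture $\chi=(\phi,s_1,s_2,Y_1,Y_2)$ to a compact set on which, for $\varepsilon=0$, each hip-to-foot distance lies strictly between the folded and straight leg lengths. Then the results of Section 3-1 hold for all sufficiently small $\varepsilon>0$, with $\phi$ the true trunk angle.

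*Proof.* At $\varepsilon=0$ the inverse kinematics is nonsingular near the compact set. By the implicit function theorem, the joint angles depend smoothly on $(\chi,\varepsilon)$ there for small $\varepsilon$. Angular momentum is linear in velocities, so

$$h=J_\varepsilon(\chi)\dot\phi+A_\varepsilon(\chi)\cdot(\dot s_1,\dot s_2,\dot Y_1,\dot Y_2),$$

with smooth coefficients satisfying $J_0=J$ and $A_0=0$.

Solving for $\dot\phi$ gives (2-2) with $\kappa=0$ and a remainder $e_2$. This remainder vanishes at rest and is $O(\varepsilon)$ in $C^1$ near the admissible values. Multiply it by a fixed smooth cutoff equal to $1$ on those values, which changes no admissible motion. Assumption 2 now holds with $\eta=O(\varepsilon)$, while $\eta_0$ is independent of $\varepsilon$. ∎

For each such robot, the viable states that are not capturable have volume exactly zero. There is no error term in $\varepsilon$.

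## 4-2 Spatial Walkers

Take $d=2$, $\kappa=0$ and $e_2=0$. Here $h$ collects the pitch and roll momenta, and $J\phi$ is their integral. Let foot $j$ be centered at $z_j+b_j$, where $b_1=-b_2=b\ne0$ points along the lateral axis. Then $e_1=(n_1-n_2)b$, so Assumption 2 holds with $\eta=\bar n|b|$.

Start from limits satisfying Assumption 1 with $r'=r$, uniformly for small $b$, and take $|b|\le r$. We add two further limits.

*The feet do not cross.* Require the signed lateral distance between their centers to be at least $|b|$. This limit is convex and contains $B$ once $r'$ is reduced to $|b|$.

*Torsional friction holds the yaw momentum at zero.* With coefficient $\mu_s>0$, require

$$|Q(w)|\le\mu_sn,\qquad Q(w)=\sum_jn_j\,(s_j+b_j+\Delta_j)\wedge a_j .$$

This limit is not convex. However, for $w\in\mathcal K$ and $w'\in B$, expansion of the product gives

$$|Q(\theta w+(1-\theta)w')|\le\theta^2\mu_sn+10(1-\theta)Rr\,n .$$

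So (2-4) holds once $r$ is reduced to at most $\mu_s/(10R)$.

Since $\eta_0$ does not depend on $r'$, the results of Section 3-1 apply for all sufficiently small $|b|$.

## 4-3 Sharpness of the Rate

The next example adapts the calculation of [3] to the present model.

**Proposition 8.** There are a walker satisfying Assumption 1 with $e=0$, a state $X\in\mathcal V\cap\mathcal W$, and a constant $c>0$ such that, for $\theta\in[0,1]$,

$$\theta X\in\mathcal C_N\quad\Longrightarrow\quad 1-\theta\ge c\exp(-NT_0).$$

*Proof.* Take $d=1$, $\kappa=0$, point feet, and $g=J=Y_-=Y_+=\bar y=1$. Impose $|s_1-s_2|\le L$, $|\phi|\le\bar\phi$ and $|w|\le R$, with $R$ large. Then $y\equiv1$ and $n\equiv1$, so swings cannot overlap.

Let $X$ have both feet in stance, with

$$z_1=0,\quad z_2=-L,\quad x=-\tfrac L2,\quad v=\tfrac L2\coth\tfrac{T_0}2,\quad h=0,\quad\phi=-\bar\phi .$$

It lies on the simple forward cycle with step length $L$, step time $T_0$ and constant $\phi$. So $X\in\mathcal V\cap\mathcal W$.

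Consider an infinite admissible motion from $\theta X$ with at most $N$ steps, and put the origin at its initial front foot. Let $z=\sum_jn_jz_j$ and $q=x+v-\phi-h$. Then $\dot q=q+\phi-z$. Since $q$ grows at most linearly,

$$q(0)=\int_0^\infty \exp(-t)\,(z-\phi)\,dt .$$

The $k$-th landing occurs no earlier than $kT_0$, and within $L$ of an earlier footprint. Thus $z(t)\le L\min(N,\lfloor t/T_0\rfloor)$. With $D=L/(\exp T_0-1)$, we obtain

$$\theta(\bar\phi+D)=q(0)\le\bar\phi+D\big(1-\exp(-NT_0)\big).$$

Take $c=D/(\bar\phi+D)$. ∎

So a viable state can fail to be capturable, and $C\rho^N$ in Theorem 1 cannot be replaced by a quantity decaying faster than every exponential.

# Chapter Five: Conclusion and Suggestions

## 5-1 Summary of Results

Under the assumptions of Chapter Two, with $\eta\le\eta_0$, viability and capturability agree up to a set of volume zero. Being able to continue walking and being able to join a prescribed cycle with margin agree in the same sense. Stabilization about a motion cycle, as proposed in [1], is therefore essentially the largest goal that a walking controller can have in this model.

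Theorem 1 also justifies finite look-ahead, since it gives $(1-C\rho^N)\mathcal W_N\subset\mathcal V$ whenever $C\rho^N\le1$. A relative reserve $\epsilon$ in the horizontal state requires a plan of only $O(\log(1/\epsilon))$ steps. This is a general counterpart of the few-step observation of [6].

## 5-2 Innovations and Achievements

- A comparison of viability, capturability and guidance to cycles that is uniform over height profiles, contact patterns and timings.
- An exponential rate, with an example of matching order.
- Exact persistence of these results under small nonlinear terms, including those caused by light rigid legs.

## 5-3 Suggestions

- **Realistic constants.** Our values of $C$, $\rho$ and $\eta_0$ are crude. We have not shown that a particular existing humanoid meets the conditions on leg mass or stance width.
- **Computation.** The proofs turn a surviving motion into a stopping motion. They do not find the surviving motion efficiently.
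- **Wider models.** Turning, impacts, uneven ground, and joint torque limits that violate (2-4) are not covered.

# References

[1] M. Ghobadi Shahreza, *Stability Control of Walking Biped Robots based on Total Momentum*, M.Sc. thesis, Isfahan University of Technology, 2012; arXiv, May 2019.

[2] P.-B. Wieber, "On the stability of walking systems," International Workshop on Humanoid and Human Friendly Robotics, 2002.

[3] T. Koolen, T. de Boer, J. Rebula, A. Goswami and J. Pratt, "Capturability-based analysis and control of legged locomotion, Part 1," *International Journal of Robotics Research* 31, 2012.

[4] M. Khadiv, A. Herzog, S. A. A. Moosavian and L. Righetti, "Walking control based on step timing adaptation," arXiv:1704.01271.

[5] M. H. Yeganegi, M. Khadiv, A. Del Prete, S. A. A. Moosavian and L. Righetti, "Robust walking based on MPC with viability guarantees," arXiv:2010.04514.

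[6] P. Zaytsev, W. Wolfslag and A. Ruina, "The boundaries of walking stability: viability and controllability of simple models," *IEEE Transactions on Robotics* 34, 2018.

[7] S. Caron, A. Escande, L. Lanari and B. Mallein, "Capturability-based pattern generation for walking with variable height," arXiv:1801.07022.

[8] J. Liu, H. Chen, P. M. Wensing and W. Zhang, "Instantaneous capture input for balancing the variable height inverted pendulum," arXiv:2106.14741.

[9] M. Posa, T. Koolen and R. Tedrake, "Balancing and step recovery capturability via sums-of-squares optimization," Robotics: Science and Systems, 2017.

[10] M. Cwikel and P.-O. Gutman, "Convergence of an algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states," *IEEE Transactions on Automatic Control* 31, 1986.

[11] M. Schulze Darup and M. Cannon, "On the computation of λ-contractive sets for linear constrained systems," arXiv:1606.02919.

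[12] Z. Liu and N. Ozay, "On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems," arXiv:2207.04726.

[13] M. Azad and R. Featherstone, "Angular momentum based balance controller for an under-actuated planar robot," *Autonomous Robots* 40, 2016.

[14] S. Kajita et al., "Resolved momentum control: humanoid motion planning based on the linear and angular momentum," IEEE/RSJ International Conference on Intelligent Robots and Systems, 2003.
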